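\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\B}{\mat{B}}
\newcommand{\G}{\mat{G}}
\newcommand{\I}{\mat{I}}
\newcommand{\J}{\mat{J}}
\newcommand{\M}{\mat{M}}
\newcommand{\Q}{\mat{Q}}
\newcommand{\U}{\mat{U}}
\newcommand{\V}{\mat{V}}
\newcommand{\W}{\mat{W}}
\newcommand{\X}{\mat{X}}
\newcommand{\Y}{\mat{Y}}
\newcommand{\Z}{\mat{Z}}
\newcommand{\Sm}{\mat{S}}
\newcommand{\Pm}{\mat{P}}
\newcommand{\e}{\mat{e}}
\newcommand{\g}{\mat{g}}
\newcommand{\x}{\mat{x}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
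\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\title{The Price of Avoiding the Square Root: Query Lower Bounds for Generalized Eigenvectors and Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ge} compute the top generalized eigenvectors of a pair $(\A,\B)$ from matrix-vector products and a black-box solver for $\B$, without forming $\B^{-1/2}$. Their number of solver calls grows with the condition number $\kappa$ of $\B$. We prove that this is unavoidable for adaptive randomized algorithms, even when the solver is exact.

In dimension $d$, deciding whether the top generalized eigenvalue is at most $1$ or at least $2$ takes $\Omega(\min\{d^{1/3},\log\kappa\})$ queries, whereas a single product with $\B^{1/2}$ brings the cost down to $O(\log d)$. For the top $k$ eigenvectors, with gap $\rho$ and error $\epsilon$, we show that the optimal number of solves is
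$k\log(\kappa^{1/4}\sqrt d/\epsilon)/\arccosh\frac1{1-\rho}$
to leading order, when $d$ and $\kappa$ are large compared with the query budget. For the sum of the eigenvalues, the cost rises from $O(1)$ queries with a square root to a power of $\kappa$ without one.

Exact shift-and-invert solves do not remove the $\log\kappa$. Ridge-regularized solves reduce it to $\sqrt{\log\kappa}$, and no further. As a consequence, canonical correlation analysis is provably easier from the data matrices than from the covariance operators.
\end{abstract}

\section{Introduction}

Let $\A,\B\in\R^{d\times d}$ be symmetric, with $\B$ positive definite. The generalized eigenvectors of the \emph{pencil} $(\A,\B)$ are the solutions of $\A\mat v=\lambda\B\mat v$. Canonical correlation analysis (CCA) is the case in which $\B$ holds the covariances of two data sets and $\A$ holds their cross-covariance. A change of variables turns the problem into principal component analysis (PCA) of $\B^{-1/2}\A\B^{-1/2}$. If we can apply that matrix, then $O(k\log(d)/\sqrt\rho)$ products find the top $k$ eigenvectors to constant accuracy, where $\rho$ is the relative eigenvalue gap. The condition number $\kappa$ of $\B$ plays no part in this count.

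Square roots are expensive, and \citet{ge} showed how to do without them. Their algorithm GenELinK iterates $\B^{-1}\A$, treating a linear system solver for $\B$ as a black box. The condition number now enters twice. It governs the cost of one solve, and they give evidence that this is necessary. It also enters the \emph{number} of solves, because a random vector is not isotropic in the geometry of $\B$. Its overlap with the top eigenvector can be $1/\sqrt{d\kappa}$ instead of $1/\sqrt d$, so $\log d$ becomes $\log(d\kappa)$.

The second loss looks like an artifact of the initialization. An algorithm that can apply both $\B$ and $\B^{-1}$ might be expected to undo any amount of ill-conditioning. Can the generalized eigenvector problem be reduced to as few linear systems as PCA needs products, whatever the value of $\kappa$?

We show that it cannot. Exact solves are a strictly weaker resource than a square root, and the gap between the two can be exponential. We also determine how much of the loss can be recovered. One extra solve per starting vector improves the overlap from $\kappa^{-1/2}d^{-1/2}$ to $\kappa^{-1/4}d^{-1/2}$, and Chebyshev iteration from that start is optimal among all algorithms, including its leading constant.

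\subsection{Our Approach}

The first obstruction is parity. Products and solves produce vectors $p(\B)\g$, where $p$ is a Laurent polynomial. An isotropic start needs $\sqrt b\,p(b)$ to be nearly constant on the spectrum of $\B$. But this function is odd in $\sqrt b$. If it has low degree and is bounded on $[\kappa^{-1/2},\kappa^{1/2}]$, then it is about $\kappa^{-1/4}$ or smaller at $b=1$. We therefore hide the top eigenvectors in the \emph{middle} of the spectrum of $\B$. Together with a bound on the degree of a determinant, this gives the sharp lower bound for $k$ eigenvectors, using diagonal matrices.

That argument leaves open whether only the error metric is to blame. When $\A$ and $\B$ commute, $\B^{-1}\A$ is symmetric, and its top eigen\emph{value} can be estimated at a cost independent of $\kappa$. Hiding the eigenvalue requires matrices that do not commute. Our main construction is the family of $2\times2$ pencils
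\begin{equation}\label{eq:block}
\B_b=\begin{pmatrix}b&0\\0&1/b\end{pmatrix},\qquad
\A_{s,b}=\frac s2\begin{pmatrix}b&1\\1&1/b\end{pmatrix},
\end{equation}
whose generalized eigenvalues are $s$ and $0$. Let $\e=(1,1)^\top/\sqrt2$, and let $w$ be any product of copies of $\A$, $\B$ and $\B^{-1}$. Then $\e^\top w(\A_{s,b},\B_b)\e$ is a polynomial in $s$ and $y=(b+1/b)/2$. At $y=1$ it equals $w(s,1)$, the value of $w$ on a scalar pencil with eigenvalue $s$. At $y=-1$ it does not depend on $s$ at all.

The point $y=-1$ corresponds to $\B_b=-\I$, which is not a legal input. However, the legal blocks cover $y\in[1,\sqrt\kappa/2]$, and on that scale a polynomial of low degree can hardly tell $1$ from $-1$. So the effect of a planted eigenvalue on \emph{all} short products $w$ can be imitated by one tiny reweighting of legal blocks. After a random rotation the weights of those blocks are random, and their fluctuations conceal the change.

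\subsection{Previous Work}

The dependence of GenELinK on the gap was improved from $1/\rho$ to $1/\sqrt\rho$ by \citet{allenzhu}; see also \citet{wang} for CCA and \citet{mai} for a method with momentum. Allen-Zhu and Li start from a Gaussian vector and also incur $\log(d\kappa)$ (see their Proposition~3.3). \citet{aguie} prove tightness results for one particular iteration, the accelerated noisy power method.

The closest lower bound against all algorithms is that of \citet{simchowitz}: PCA needs $\Omega(k\log(d)/\sqrt\rho)$ products, which matches block Krylov iteration \citep{musco}. This is the case $\B=\I$. Lower bounds that involve $\kappa$ come from the hardness of solving linear systems \citep{ge,braverman,derezinski}, so they say nothing once a solver is supplied. We know of no earlier lower bound for this problem that grows with $\kappa$ in the presence of exact solves.

Several of our tools are borrowed. The passage from adaptive algorithms to Krylov data with Gaussian starting vectors, and the comparison of the resulting Wishart matrices, are due to \citet{chewi} and were refined by \citet{derezinski}. We prove a version for several matrices and adaptively chosen shifts. Hard spectra made of repeated Chebyshev nodes appear in \citet{bakshi}, and \citet{simchowitz} measure progress on $k$ vectors by a determinant. Our upper bounds combine standard ideas: extended Krylov spaces \citep{druskin}, sums of resolvents for the square root \citep{hale}, sampling through a factor \citep{papandreou} and stochastic trace estimation \citep{hutchinson}. The main new ingredient is the interpolation identity for the blocks~\eqref{eq:block}, Lemma~\ref{lem:weights}.

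\subsection{Our Results}

A query is a product with $\A$ or $\B$, or an exact solve with $\B$. Write $\omega=\arccosh\frac1{1-\rho}$, which is about $\sqrt{2\rho}$ for small gaps.

\begin{theorem}[Informal version of Theorems~\ref{thm:test} and~\ref{thm:trace}]
Approximating the top generalized eigenvalue to a small constant relative error takes $\Omega(\min\{d^{1/3},\log\kappa\})$ queries. Approximating $\tr(\B^{-1}\A)$ within a factor of two, for $0\preceq\A\preceq\B$, takes $\Omega(\min\{\sqrt d,\kappa^{1/10}\})$ queries. With access to $\B^{1/2}$ these problems take $O(\log d)$ and $O(1)$ queries, respectively.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:topk}]
Suppose that $d$ and $\kappa$ are superpolynomial in the query budget. To compute the top $k$ generalized eigenvectors with error $\epsilon$, it is necessary and sufficient to make $(1+o(1))\frac k\omega\log\frac{\kappa^{1/4}\sqrt d}{\epsilon}$ solves. The same holds for the number of products with $\A$.
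\end{theorem}

Table~\ref{tab:topk} places these bounds next to earlier ones.

\begin{table}[h!]
\caption{Products with $\A$ for the top $k$ eigenvectors; $T$ is the total query budget.}\label{tab:topk}
\begin{center}\small\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|}\hline
Upper bounds & GenELinK \citep{ge} & $O\big(\frac k\rho\log(\kappa^{1/2}\sqrt{dk}/\epsilon)\big)$\\
& LazyEV \citep{allenzhu} & $\widetilde O(k/\sqrt\rho)$\\
& This paper & $\frac k\omega\log(C\kappa^{1/4}\sqrt{dk}/\epsilon)$\\\hline
Lower bounds & \citet{simchowitz} & $\Omega(k\log(d)/\sqrt\rho)$\\
& This paper & $\frac k\omega\log\big(\kappa^{1/4}\sqrt d/(C(T+k)^3\epsilon)\big)$\\\hline
\end{tabular}
\end{center}
\end{table}

We then ask whether a more capable solver can stand in for the square root. Table~\ref{tab:oracles} gives the answer. Shifts of $\A$ by multiples of $\B$ save at most a constant factor. Shifts of $\B$ by multiples of the identity give a quadratic saving.

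\begin{table}[h!]
\caption{Queries needed to test the top eigenvalue at constant gap, for $\log^2d\le\log\kappa\le d^{1/3}$.}\label{tab:oracles}
\begin{center}\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}\hline
$\A$, $\B$, $\B^{-1}$ & $\Theta(\log\kappa)$\\\hline
$\A$, $\B$, $\B^{-1}$ and $(\A-\mu\B)^{-1}$ for any real $\mu$ & $\Theta(\log\kappa)$\\\hline
$\A$, $\B$, $\B^{-1}$ and $(\B+\sigma\I)^{-1}$ for any $\sigma>0$ & $\Theta(\sqrt{\log\kappa})$\\\hline
$\A$, $\B$, $\B^{-1}$ and one product with $\B^{1/2}$ & $O(\log d)$\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Paper Overview}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the query model. Section~\ref{sec:results} states the main bounds, Section~\ref{sec:cca} applies them to CCA, and Section~\ref{sec:solvers} treats shifted solves. Appendix~\ref{app:facts} lists the standard facts we use, and Appendix~\ref{app:proofs} contains all proofs.

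\section{Notation}\label{sec:notation}

Matrices and vectors are set in bold. We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_*$ for the trace norm, and $\norm\x_\B=(\x^\top\B\x)^{1/2}$. The eigenvalues of $\B^{-1}\A$ are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_d|$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The Chebyshev polynomial of degree $n$ is $\Ch_n$. A Laurent polynomial has degree at most $n$ if it is a combination of $b^{-n},\dots,b^n$. Logarithms are natural. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line.

\section{Problem Statement}\label{sec:problem}

Fix $d\ge2$, $\kappa\ge2$ and $0<\rho\le1/2$. The rate $\omega=\arccosh\frac1{1-\rho}$ satisfies $\sqrt{2\rho}\le\omega\le2\sqrt\rho$ and $e^\omega<4$. Every input is a pencil with
\[
\kappa^{-1/2}\I\preceq\B\preceq\kappa^{1/2}\I .
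\]

\begin{definition}[Query algorithm]
In one query the algorithm names a vector $\x$ and a \emph{gate} $\M\in\{\A,\B,\B^{-1}\}$, and it receives $\M\x$ exactly. Its queries and its output are arbitrary measurable functions of the earlier answers and of its random coins. We write $T$, $T_A$ and $T_S$ for the largest numbers of queries, products with $\A$, and solves that it can make. It solves a problem if it succeeds with probability at least $2/3$ on every input.
\end{definition}

An exact solve meets every accuracy requirement, so lower bounds in this model apply to all algorithms built on a black-box approximate solver. For comparison we sometimes allow a \emph{sample} from $\mathcal N(0,\B)$. A sample costs one product with $\B^{1/2}$, or with any $\mat F$ such that $\mat F\mat F^\top=\B$.

We study three problems.
\begin{itemize}
\item \textbf{Testing.} Given that $|\lambda_1|\le1$ or $|\lambda_1|\ge1/(1-\rho)$, decide which holds.
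\item \textbf{Top-$k$.} Given that $|\lambda_{k+1}|\le1$ and $|\lambda_k|\ge1/(1-\rho)$, output $\W\in\R^{d\times k}$ with $\W^\top\B\W=\I$ and $\norm{\V_\perp^\top\B\W}\le\epsilon$. Here $\epsilon\le1/2$, and $\V_\perp$ holds $\B$-orthonormal eigenvectors for $\lambda_{k+1},\dots,\lambda_d$. This error is the sine of the largest principal angle, as in \citet{ge}.
\item \textbf{Trace.} Given that $0\preceq\A\preceq\B$, estimate $\tr(\B^{-1}\A)$ within a factor of two.
\end{itemize}
The algorithm is told the scale of $\B$ and the location of the gap. This only strengthens the lower bounds. The upper bounds do use this information, and they count exact queries rather than running time.

\section{Our Results}\label{sec:results}

The upper bounds for Testing and Top-$k$ come from Algorithm~\ref{alg:cheb}. It is ordinary Chebyshev iteration, except that its start treats the two ends of the spectrum of $\B$ alike.

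\begin{algorithm}[h!]
\caption{Chebyshev iteration from a balanced start}\label{alg:cheb}
\begin{algorithmic}
\REQUIRE $k$, $t$, and query access to $(\A,\B)$.
\STATE $\W_0\leftarrow\G+\B^{-1}\G$, where $\G\in\R^{d\times k}$ is Gaussian.
\STATE $\W_1\leftarrow\B^{-1}\A\W_0$.
\FOR{$i=1,\dots,t-1$}
\STATE $\W_{i+1}\leftarrow2\B^{-1}\A\W_i-\W_{i-1}$.
\ENDFOR
\STATE \textbf{Top-$k$:} return $\W_t(\W_t^\top\B\W_t)^{-1/2}$.
\STATE \textbf{Testing} (with $k=1$)\textbf{:} report $|\lambda_1|>1$ if and only if $\norm{\W_t}_\B>\norm{\W_0}_\B$.
\end{algorithmic}
\end{algorithm}

\subsection{Top-1 Setting}

\begin{theorem}\label{thm:test}
Every algorithm that solves Testing in dimension $d\ge CT^3$ satisfies
\[
T_A\ge\frac1\omega\log\frac{\kappa^{1/4}}{CT^{3/2}} .
\]
Consequently, in every dimension, $T\ge c\min\{d^{1/3},\ \kappa^{1/12},\ \log(\kappa)/\sqrt\rho\}$.

Algorithm~\ref{alg:cheb} solves Testing with $T_A,T_S\le\omega^{-1}\log(C\kappa^{1/4}\sqrt d)$ and two products with $\B$. Given one sample from $\mathcal N(0,\B)$, Testing can be solved with $O(\log(d)/\sqrt\rho)$ queries.
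\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item For $\rho=1/2$ and $\kappa=\exp(d^{1/3})$, one sample reduces the cost from $\Omega(d^{1/3})$ to $O(\log d)$. In particular, there is no black-box reduction to $\operatorname{polylog}(d)$ products and solves that works for all $\kappa$.
\item The output is a single bit, so the bound does not depend on how eigenvector error is measured.
\end{itemize}

\subsection{Top-k Setting}

\begin{theorem}\label{thm:topk}
Let $m=T+k$, and suppose that $d\ge Cm^3$ and $\kappa\ge Cm^4$. Every algorithm that solves Top-$k$ satisfies
\[
\min\{T_A,T_S\}\ge\frac k\omega\log\frac{\kappa^{1/4}\sqrt d}{Cm^3\epsilon}.
\]
For all $d$ and $\kappa$, Algorithm~\ref{alg:cheb} solves Top-$k$ with $k$ products with $\B$ and
\[
\max\{T_A,T_S\}\le\frac k\omega\log\frac{C\kappa^{1/4}\sqrt{dk}}{\epsilon}.
\]
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
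\item The two bounds differ by $O(k\omega^{-1}\log m)$. For example, fix $k,\rho,\epsilon$ and $a>0$, and take $\kappa=d^a$. Among algorithms with $T=d^{o(1)}$, the optimal number of solves is $(\frac12+\frac a4+o(1))\frac k\omega\log d$.
\item The bound holds for $T_A$ and $T_S$ separately. In this regime, extra products cannot be traded for fewer solves, or the reverse, at leading order.
\end{itemize}

\subsection{Sum of the Eigenvalues}

An isolated top eigenvalue can be amplified geometrically, which is why a poor start costs only a logarithm. When no such amplification is available, the same construction gives a polynomial bound.

\begin{theorem}\label{thm:trace}
Every algorithm that solves Trace has $T\ge c\min\{\sqrt d,\kappa^{1/10}\}$, even if all generalized eigenvalues are promised to be $0$ or $1$. Given $O(1)$ samples from $\mathcal N(0,\B)$, Trace can be solved with $O(1)$ queries.
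\end{theorem}

\section{Application to CCA}\label{sec:cca}

For data $\X,\Y\in\R^{n\times d}$, let $\Sm_{xx}=\X^\top\X/n$, $\Sm_{yy}=\Y^\top\Y/n$ and $\Sm_{xy}=\X^\top\Y/n$. Assume that the spectra of $\Sm_{xx}$ and $\Sm_{yy}$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The canonical correlations are the singular values of $\Sm_{xx}^{-1/2}\Sm_{xy}\Sm_{yy}^{-1/2}$. A \emph{covariance query} is a product with $\Sm_{xx}$, $\Sm_{yy}$, $\Sm_{xy}$ or $\Sm_{xy}^\top$, or an exact solve with $\Sm_{xx}$ or $\Sm_{yy}$. These are the operations that remain after CCA is reduced to a pencil as in \citet{ge}.

\begin{theorem}\label{thm:cca}
With covariance queries alone:
\begin{enumerate}
\item deciding whether the top canonical correlation is at most $1/4$ or at least $1/2$ takes $\Omega(\min\{d^{1/3},\log\kappa\})$ queries;
\item the lower bound of Theorem~\ref{thm:topk} holds for the top-$k$ canonical subspace of $\X$ at relative gap $\rho$, with $T_A$ counting cross-covariance products;
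\item estimating the sum of all canonical correlations within a factor of two takes $\Omega(\min\{\sqrt d,\kappa^{1/10}\})$ queries.
\end{enumerate}
If one product with each of $\X^\top$ and $\Y^\top$ is also allowed, the first problem takes $O(\log d)$ queries.
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item The reduction from CCA to a pencil discards a factor of $\B$, namely the data. The theorem shows that this loss cannot be made up cheaply afterwards.
\item The loss is easy to avoid when the data are at hand. Start from $\Sm_{xx}^{-1}\X^\top\g$ and $\Sm_{yy}^{-1}\Y^\top\g'$, for independent Gaussian vectors $\g,\g'\in\R^n$.
\end{itemize}

\section{Reduction to Shifted Linear Systems}\label{sec:solvers}

We now add gates to the model. A \emph{pencil solve} is the gate $(\A-\mu\B)^{-1}$ for a real $\mu$; if the matrix is singular, the oracle only reports that fact. This is the basic step of shift-and-invert and of Rayleigh quotient iteration. A \emph{ridge solve} is the gate $(\B+\sigma\I)^{-1}$ for some $\sigma>0$. In both cases the algorithm may choose a new shift adaptively at every query.

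\begin{theorem}\label{thm:pencil}
With pencil solves allowed, Testing at $\rho=1/2$ requires $T\ge c\min\{d^{1/3},\log\kappa\}$.
\end{theorem}

\begin{theorem}\label{thm:ridge}
With ridge solves allowed, Testing can be solved with $O(\rho^{-1/4}\sqrt{\log\kappa}+\rho^{-1/2}\log d)$ queries, and it requires
\[
T\ge c\min\Big\{d^{1/4},\ \frac{\log\kappa}{\log d},\ \rho^{-1/4}\sqrt{\log\kappa}\Big\}.
\]
Its complexity is therefore $\Theta(\rho^{-1/4}\sqrt{\log\kappa})$ whenever $\rho^{-1/2}\log^2d\le\log\kappa\le\sqrt{\rho d}$.
\end{theorem}

The last rate is a balance of two costs. Spending $p$ ridge solves on the start leaves a factor of about $\kappa^{1/(4p)}$ for the iteration to overcome, at a total cost of about $p+\log(\kappa)/(p\omega)$. For the lower bound we place our construction at many scales and hide the eigenvalue at a scale that the algorithm is unlikely to visit.

\section{Conclusion}

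Replacing a square root by a linear system solver has a cost in queries that no algorithm can avoid. For the top eigenvectors we have determined this cost to leading order: the factor $\kappa^{1/2}$ in the initialization of \citet{ge} can be lowered to $\kappa^{1/4}$, and no further. Two exponents remain open. We do not know whether $d^{1/3}$ in Theorem~\ref{thm:test} can be raised to $d$, and we do not expect $\kappa^{1/10}$ in Theorem~\ref{thm:trace} to be optimal.

\appendix

\section{Standard Facts}\label{app:facts}

The \emph{degree-$n$ nodes} of $[-1,1]$ are the points $\cos(i\pi/n)$ for $0\le i\le n$. The nodes of another interval are their affine images.

\begin{fact}\label{fact:cheb}
Let $\ell_0,\dots,\ell_n$ be the Lagrange basis of the degree-$n$ nodes of $[-1,1]$, and let $p$ be a complex polynomial of degree at most $n$.
\begin{enumerate}
\item[(a)] For real $|x|\ge1$, we have $\sum_i|\ell_i(x)|=|\Ch_n(x)|=\cosh(n\arccosh|x|)$.
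\item[(b)] If $|p|\le1$ at the nodes, then $|p|\le\Lambda_n:=1+\frac2\pi\log(n+1)$ on $[-1,1]$.
\item[(c)] If $|p|\le1$ on $[-1,1]$, then $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^n$ for all complex $z$. In particular, $|p(z)|\le e^{n\sqrt{2\delta}}$ when $|z+1|\le\delta$.
\end{enumerate}
\end{fact}
Part (a) holds because the signs of the $\ell_i(x)$ alternate, as do the values $\pm1$ of $\Ch_n$ at the nodes. Part (b) is in \citet[Theorem~15.2]{trefethen}. Part (c) is Bernstein's lemma, that is, the maximum principle for $\zeta^{-n}p((\zeta+1/\zeta)/2)$ on $|\zeta|\ge1$. Its last claim uses $\arccosh(1+\delta)\le\sqrt{2\delta}$.

\begin{fact}\label{fact:gauss}
Let $\G\in\R^{N\times m}$ be Gaussian, with $N\ge m$, and let $t>0$.
\begin{enumerate}
\item[(a)] Each of the bounds $\norm\G\le\sqrt N+\sqrt m+t$ and $\sigma_{\min}(\G)\ge\sqrt N-\sqrt m-t$ fails with probability at most $e^{-t^2/2}$ \citep{davidson}. So if $N\ge16m$, then $\sigma_{\min}(\G)\ge\sqrt N/2$ except with probability $e^{-N/32}$.
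\item[(b)] If $N=m$, then $\Pr[\sigma_{\min}(\G)\le t/\sqrt m]\le Ct$ \citep{rudelson}.
\item[(c)] The matrix $\Z=\G^\top\G$ has density proportional to $\det(\Z)^{(N-m-1)/2}e^{-\tr(\Z)/2}$ on the positive definite cone \citep{muirhead}.
\end{enumerate}
\end{fact}

\section{Proofs of the Main Theorems}\label{app:proofs}

\subsection{Two General Lemmas}

The first lemma underlies the upper bounds. It follows the usual analysis of a random start, as in \citet{ge}.

\begin{lemma}\label{lem:upper}
Run Algorithm~\ref{alg:cheb} from a start $\W_0$ such that $\B^{1/2}\W_0=\Phi\G$, where $\G$ is Gaussian and $\Phi$ is a fixed positive definite matrix with condition number at most $\chi$. Then $t=\lceil\omega^{-1}\log(C\chi\sqrt{dk}/\epsilon)\rceil$ steps solve Top-$k$. With $k=1$ and $\epsilon=1/2$, the same number of steps solves Testing.
\end{lemma}

\begin{proof}
Let $\mat H=\B^{-1/2}\A\B^{-1/2}$. Let $\U$ hold its top $k$ orthonormal eigenvectors and $\U_\perp$ the others. The matrix $\Y_t=\B^{1/2}\W_t$ equals $\Ch_t(\mat H)\Phi\G$, and its largest principal angle with $\U$ satisfies $\tan\theta_t=\norm{\U_\perp^\top\Y_t(\U^\top\Y_t)^{-1}}$.

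The matrix $\U^\top\Phi\G$ has the law of $(\U^\top\Phi^2\U)^{1/2}$ times a $k\times k$ Gaussian matrix. By Fact~\ref{fact:gauss}, with probability at least $0.9$ we have both $\sigma_{\min}(\U^\top\Phi\G)\ge c\,\sigma_{\min}(\Phi)/\sqrt k$ and $\norm{\Phi\G}\le C\norm\Phi\sqrt d$. Then $\tan\theta_0\le C\chi\sqrt{dk}$.

For Top-$k$, this gives $\tan\theta_t\le\tan\theta_0/\cosh(t\omega)\le\epsilon$. For Testing, if $|\lambda_1|\le1$ then $\norm{\Y_t}\le\norm{\Y_0}$. Otherwise $\norm{\Y_t}\ge\cosh(t\omega)\cos\theta_0\norm{\Y_0}>\norm{\Y_0}$.
\end{proof}

The balanced start has $\Phi=\B^{1/2}+\B^{-1/2}$. Its spectrum lies in $[2,2\kappa^{1/4}]$, so we may take $\chi=\kappa^{1/4}$. The algorithm makes $kt$ products with $\A$ and $k(t+1)$ solves, and since $\omega\le2$ the rounding and the extra solves can be absorbed into $C$. The start $\B^{-1}\mat z$ with $\mat z\sim\mathcal N(0,\B)$ has $\chi=1$. This proves the upper bounds in Theorems~\ref{thm:test} and~\ref{thm:topk}.

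The second lemma underlies the lower bounds. A \emph{word} of the gate sequence $\M_1,\dots,\M_t$ is a product obtained by deleting any set of factors from $\M_1\cdots\M_t\M_t\cdots\M_1$. A word $w$ is a formal expression, so it can be evaluated on any pencil for which its gates exist. We write $w(\A,\B)$ for its value, and $w(a,b)$ for its value on a scalar pencil.

\begin{lemma}[Simulation]\label{lem:sim}
Consider an algorithm that makes at most $T$ queries, possibly including ridge solves and nonsingular pencil solves, and outputs $k\ge0$ vectors. Let $m=T+k$, and let $\g_1,\dots,\g_m\in\R^d$ be independent Gaussian vectors. There is a randomized simulator, depending only on the algorithm, with the following properties for every pencil $(\A,\B)$.
\begin{enumerate}
\item[(a)] Its only access to $\A$, $\B$ and the $\g_l$ is to ask for finitely many numbers $\g_l^\top w(\A,\B)\g_{l'}$, where $w$ is a word of the gates chosen so far.
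\item[(b)] It produces a transcript with gates $\M_t$, and it specifies vectors $\x_t$ and a matrix $\W\in\R^{d\times k}$ by their coefficients. Each $\x_t$ lies in the span of the $\g_l$ and the $\M_{t'}\x_{t'}$ with $t'<t$. The columns of $\W$ lie in the span of the $\g_l$ and all the $\M_t\x_t$.
\item[(c)] Let $\Q$ be a uniformly random orthogonal matrix, and let $\widehat\W$ be the output of the algorithm on $(\Q\A\Q^\top,\Q\B\Q^\top)$. The simulated transcript and $\W$ have the same joint law as the true transcript and $\Q^\top\widehat\W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every gate of the rotated pencil has the form $\Q\M\Q^\top$, with $\M$ the same gate of $(\A,\B)$. We sample $\Q$ lazily, keeping orthonormal lists $(\mat u_i)$ and $(\mat q_i)$ with $\Q\mat u_i=\mat q_i$. Each evaluation of $\Q$ or $\Q^\top$ is made at a vector determined by the past. By induction, conditionally on the past, $\Q$ is therefore uniform among the orthogonal matrices that satisfy the listed constraints.

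To apply $\Q^\top$ to a query or an output vector, take its component orthogonal to the $\mat q_i$. If this is nonzero, normalize it and append it to the list. Its preimage is a uniform unit vector orthogonal to the $\mat u_i$, which we generate by orthonormalizing the next unused $\g_l$. For query $t$ this defines $\x_t$.

To apply $\Q$ to $\M_t\x_t$, take its component orthogonal to the $\mat u_i$. If this is nonzero, normalize it and append it. Its image is a uniform unit vector orthogonal to the $\mat q_i$, which the simulator draws with its own coins.

This process has the correct law and uses at most $m$ of the $\g_l$, which gives (b) and (c). The simulator stores the $\mat q_i$ explicitly. It stores each $\mat u_i$ as a formal combination of vectors $\M_{t_p}\cdots\M_{t_1}\g_l$ with $t_1<\dots<t_p$. All the coefficients it needs are functions of inner products between such vectors. The gates are symmetric, so these inner products have the form in (a).
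\end{proof}

\subsection{Top-1 Setting}

We first show that the blocks~\eqref{eq:block} can imitate a planted eigenvalue. The lemma allows shifted solves, so that it also serves Section~\ref{sec:solvers}. Without them, $R$, $D_1$ and $D_2$ below all equal $1$.

\begin{lemma}[Interpolation]\label{lem:weights}
Let $1\le q\le T$, $K\ge4T^2$ and $1\le\lambda\le3$. Let $s_0,\dots,s_{2q}$ be the degree-$2q$ nodes of $[-1,1]$, and let $1=y_0<\dots<y_{2T}=K$ be the degree-$2T$ nodes of $[1,K]$. Define $b_j\in[1,2K]$ by $b_j+1/b_j=2y_j$. Consider a sequence of at most $T$ gates such that
\begin{itemize}
\item at most $q$ gates are products with $\A$ or pencil solves,
\item no pencil shift $\mu$ belongs to $\{s_0,\dots,s_{2q},\lambda\}$, and
\item no ridge shift $\sigma$ belongs to $(K^{-2},K^2)$.
\end{itemize}
Let $R=\prod_\mu(1+4/|\lambda-\mu|)^2$, with one factor for each pencil solve. There are real weights $c_{ij}$, continuous in the shifts, such that every word $w$ of the sequence satisfies
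\begin{equation}\label{eq:weights}
w(\lambda,1)-w(0,1)=\sum_{i,j}c_{ij}\,\e^\top w(\A_{s_i,b_j},\B_{b_j})\,\e,
\qquad
\sum_{i,j}|c_{ij}|\le\frac{CT^2}{K}\,R\,\Ch_{2q}(\lambda).
\end{equation}
If $\lambda=1$, then $c_{ij}=0$ unless $s_i\in\{0,1\}$.
\end{lemma}

\begin{proof}
Let $\J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that $\A_{s,b}=\frac s2(\B_b+\J)$ and $\J\B_b\J=\B_b^{-1}$. We allow any $b\ne0$. Put $y=(b+1/b)/2$ and $y_\sigma=(\sigma+1/\sigma)/2$, and note that $y_\sigma\ge K^2/2$. Since $0$ is one of the $s_i$, every pencil shift is nonzero. Multiplying out verifies that
\[
(s-\mu)(\A_{s,b}-\mu\B_b)^{-1}=\B_b^{-1}+\frac{s}{2\mu}(\J-\B_b^{-1}),
\qquad
\Big(1+\frac y{y_\sigma}\Big)(\B_b+\sigma\I)^{-1}=\frac{\B_b^{-1}+\sigma\I}{2\sigma}.
\]
Let $D_1(s)=\prod_\mu(s-\mu)^2$ and $D_2(y)=\prod_\sigma(1+y/y_\sigma)^2$, with one factor for each solve of the corresponding kind. Fix a word $w$, and let $F=\e^\top w(\A_{s,b},\B_b)\e$.

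Each gate of the sequence occurs at most twice in $w$. Hence $D_1D_2F$ is a polynomial of degree at most $2q$ in $s$ and a Laurent polynomial of degree at most $2T$ in $b$. Conjugation by $\J$ replaces $b$ by $1/b$ in both matrices, and $\J\e=\e$. So $F$ is invariant under $b\mapsto1/b$. We may thus write $F=F(s,y)$, and $D_1D_2F$ is a polynomial of degree at most $2T$ in $y$.

At $b=1$, the vector $\e$ is a common eigenvector of $\A_{s,b}$ and $\B_b$, with eigenvalues $s$ and $1$. At $b=-1$ it is again a common eigenvector, with eigenvalues $0$ and $-1$. Therefore $F(s,1)=w(s,1)$ and $F(s,-1)=w(0,-1)$, which gives
\begin{equation}\label{eq:mixed}
w(\lambda,1)-w(0,1)=F(\lambda,1)-F(\lambda,-1)-F(0,1)+F(0,-1).
\end{equation}

Let $\ell_i$ and $\tilde\ell_j$ be the Lagrange bases of the $s_i$ and the $y_j$. Define
\[
\alpha_i(s)=\ell_i(s)\frac{D_1(s_i)}{D_1(s)},\qquad\beta_j(y)=\tilde\ell_j(y)\frac{D_2(y_j)}{D_2(y)}.
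\]
Interpolating $D_1D_2F$ gives $F(s,y)=\sum_{i,j}\alpha_i(s)\beta_j(y)F(s_i,y_j)$ at each of the four points in~\eqref{eq:mixed}. So the identity in~\eqref{eq:weights} holds with
\[
c_{ij}=\big(\alpha_i(\lambda)-\alpha_i(0)\big)\big(\beta_j(1)-\beta_j(-1)\big).
\]
These weights do not depend on $w$. The claim for $\lambda=1$ follows because $0$ and $1$ are both nodes.

It remains to bound the two factors. We have $|s_i-\mu|\le|\lambda-\mu|+4$, so $D_1(s_i)/D_1(\lambda)\le R$. By Fact~\ref{fact:cheb}(a),
\[
\sum_i|\alpha_i(\lambda)-\alpha_i(0)|\le R\,\Ch_{2q}(\lambda)+1\le2R\,\Ch_{2q}(\lambda).
\]
Next, $\beta_0(1)=1$ and $\beta_j(1)=0$ for $j>0$. Also $\beta_0(-1)\ge1$, because $\tilde\ell_0(-1)=\prod_{j>0}\frac{y_j+1}{y_j-1}$ and $D_2$ is positive and nondecreasing on $[-1,K]$. Using Fact~\ref{fact:cheb}(a) again,
\[
\sum_j|\beta_j(1)-\beta_j(-1)|=\sum_j|\beta_j(-1)|-1\le\frac{D_2(K)}{D_2(-1)}\,\Ch_{2T}\Big(1+\frac4{K-1}\Big)-1 .
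\]
The ratio is at most $\big(\frac{1+2/K}{1-2/K^2}\big)^{2T}\le e^{6T/K}$. Moreover $\Ch_{2T}(1+\delta)\le\cosh(2T\sqrt{2\delta})\le e^{4T^2\delta}$ for $\delta\ge0$. The right side is therefore at most $e^{28T^2/K}-1\le CT^2/K$.
\end{proof}

Next we show that a small reweighting cannot be detected. Some care is needed because the weights depend on shifts that the algorithm chooses as it runs.

\begin{lemma}[Indistinguishability]\label{lem:tv}
Let $(\A_j,\B_j)$ be a list of at most $9T^2$ pencils of size $2\times2$. Let $\mathcal P_\nu$ be the direct sum of $200T$ copies of each of them, $r$ copies of the scalar pencil $(\nu,1)$, and any further pencil that does not depend on $\nu$.

Let $\mathcal G$ be a measurable set of gate sequences, closed under taking prefixes, whose gates exist for both $\mathcal P_0$ and $\mathcal P_\lambda$. Suppose that each sequence in $\mathcal G$ has measurably chosen weights $c_j$ such that, for all its words,
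\[
w(\lambda,1)-w(0,1)=\sum_jc_j\,\e^\top w(\A_j,\B_j)\e,\qquad\sum_j|c_j|\le\frac1{5000\,rT}.
\]
Consider a $T$-query algorithm whose gate sequence lies in $\mathcal G$ with probability at least $0.9$ on a random rotation of $\mathcal P_0$. Then it cannot identify $\nu$ with probability at least $2/3$ on random rotations of both $\mathcal P_0$ and $\mathcal P_\lambda$.
\end{lemma}

\begin{proof}
Modify the algorithm so that it halts without an answer just before its gate sequence would leave $\mathcal G$. If the original algorithm identified $\nu$, the modified one would answer ``$0$'' with probability at least $2/3-0.1$ when $\nu=0$, and at most $1/3$ when $\nu=\lambda$. So it suffices to show that its two transcript laws are within total variation distance $0.1$.

Apply Lemma~\ref{lem:sim} with $k=0$. Let the simulator halt if its answers ever make a step impossible, so that it is defined for arbitrary answers.

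\emph{The questions are linear measurements.} Let $N=200T$. For each copy of block $j$, stack the corresponding coordinates of $\g_1,\dots,\g_T$ into a vector in $\R^{2T}$. Let $\Z_j$ be the sum of the outer products of these $N$ vectors. The $\Z_j$ are independent, with the density in Fact~\ref{fact:gauss}(c). We regard $Z=(\Z_j)_j$ as a point of a Euclidean space $\R^n$, with density $f$.

Let $\Gamma\in\R^{T\times T}$ be the Gram matrix of the $\g_l$ restricted to the $r$ planted coordinates. By Markov's inequality, $\tr\Gamma\le50rT$ with probability at least $0.98$. Condition on the simulator's coins and on all coordinates of the $\g_l$ outside the listed blocks, and assume this bound. The conditioned data are independent of $Z$, and their law does not depend on $\nu$.

When $\nu=0$, the answer to a question $(l,l',w)$ is a known number plus
\[
\langle\Psi,Z\rangle:=\sum_j\tr\big(w(\A_j,\B_j)\,\Z_j^{(l',l)}\big),
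\]
where $\Z_j^{(l',l)}$ is the $(l',l)$ block of size $2\times2$. When $\nu=\lambda$, the answer has the additional term $\Gamma_{ll'}(w(\lambda,1)-w(0,1))$. Let $c_j$ be the weights of the \emph{final} gate sequence of the run, and put $E=(c_j\Gamma\otimes\e\e^\top)_j$. A word of a prefix is also a word of the final sequence. So every question of the run satisfies
\begin{equation}\label{eq:bias}
\Gamma_{ll'}\big(w(\lambda,1)-w(0,1)\big)=\langle\Psi,E\rangle .
\end{equation}
Thus the simulator measures $Z$ when $\nu=0$, and it measures $Z+E$ when $\nu=\lambda$.

\emph{The density of the answers.} Orthonormalize the vectors $\Psi$ as they arrive. Skip any that lies in the span of the earlier ones; by~\eqref{eq:bias}, its answer follows from the earlier answers in the same way for both values of $\nu$. When the run ends, complete the list to an orthonormal basis $\psi_1,\dots,\psi_n$. Let $a_i=\langle\psi_i,Z\rangle$ when $\nu=0$, and $a_i=\langle\psi_i,Z+E\rangle$ when $\nu=\lambda$.

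The transcript and $E$ are functions of $a=(a_1,\dots,a_n)$, and these functions do not depend on $\nu$. The vector $\psi_i$ is a function of $a_1,\dots,a_{i-1}$. So is the offset $\gamma_i=\langle\psi_i,E\rangle$. During the run this follows from~\eqref{eq:bias}, whose left side is known when the question is asked. After the run, $E$ itself is known.

For measurements $a_i=\langle\psi_i,Z\rangle+\gamma_i$ of this kind, $a$ has density $f(\sum_i(a_i-\gamma_i)\psi_i)$. This follows by induction on $n$: the pair $(\psi_1,\gamma_1)$ is constant, and by Fubini's theorem we may fix $a_1$ and continue inside the hyperplane $\langle\psi_1,Z\rangle=a_1-\gamma_1$. Writing $z(a)=\sum_ia_i\psi_i$, the two densities of $a$ are therefore
\[
p_0(a)=f(z(a))\qquad\text{and}\qquad p_\lambda(a)=f(z(a)-E(a)).
\]

\emph{Comparing the densities.} When $\nu=0$ we have $z(a)=Z$. By Fact~\ref{fact:gauss}(a), all the $\Z_j$ satisfy $\Z_j\succeq(N/4)\I$, except with probability $9T^2e^{-N/32}\le0.03$. The components $\mat E_j$ of $E$ satisfy
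\[
\sum_j\norm{\mat E_j}_*=\tr\Gamma\cdot\sum_j|c_j|\le0.01 .
\]
On this event, the segment from $\Z_j$ to $\Z_j-\mat E_j$ stays above $(N/8)\I$. Along it, $\log\det$ changes by at most $8\norm{\mat E_j}_*/N$, and the trace by at most $\norm{\mat E_j}_*$. By Fact~\ref{fact:gauss}(c), $\log f$ changes by at most $4.5\sum_j\norm{\mat E_j}_*\le0.05$, so $p_\lambda\ge0.95\,p_0$. The total variation distance is at most $0.02+0.03+0.05=0.1$.
\end{proof}

Write $\mathcal P_\nu(q,K)$ for the pencil of Lemma~\ref{lem:tv} built from all $(2q+1)(2T+1)\le9T^2$ blocks of Lemma~\ref{lem:weights}, with $r=1$ and no further summand. Its dimension is at most $3600T^3+1$. The spectrum of its second matrix lies in $[1/(2K),2K]$, and its generalized eigenvalues are $\nu$ and the $s_i$. Whenever a hard pencil has dimension below $d$, we pad it with scalar pencils $(0,1)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:test}]
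A correct algorithm has $T_A\ge1$. Take $q=T_A$, $K=\sqrt\kappa/2$ and $\lambda=\cosh\omega$. If $K<4T^2$, then $\kappa^{1/4}<3T$ and the claimed bound is negative. Otherwise $\mathcal P_0(q,K)$ and $\mathcal P_\lambda(q,K)$ are valid inputs with different answers, and so are their rotations.

Let $\mathcal G$ consist of all gate sequences within the budgets $T$ and $T_A$. Lemma~\ref{lem:weights} supplies weights of total size at most $CT^2e^{2q\omega}/K$. By Lemma~\ref{lem:tv}, this quantity must exceed $1/(5000T)$. Hence $e^{2q\omega}\ge\sqrt\kappa/(CT^3)$, which is the first claim.

For the second claim, suppose that $T\le c\min\{d^{1/3},\kappa^{1/12}\}$. Then the first claim applies and $CT^{3/2}\le\kappa^{1/8}$, so $T\ge\log(\kappa)/(8\omega)$.
\end{proof}

\subsection{Top-k Setting}

The next lemma makes the parity obstruction precise.

\begin{lemma}\label{lem:parity}
Suppose that $h=K/(2T^2)\ge3$. Let $y_0,\dots,y_T$ be the degree-$T$ nodes of $[h,K]$, and let $\mathcal B$ be the set of the $2(T+1)$ numbers $b>0$ such that $(b+1/b)/2$ is one of the $y_j$. Let $p$ be a complex Laurent polynomial of degree at most $T$ with $\sqrt b\,|p(b)|\le1$ on $\mathcal B$. Then $|p(b)|\le C\Lambda_T/\sqrt h$ for all complex $b$ with $1\le|b|\le4$.
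\end{lemma}

\begin{proof}
Define
\[
q_\pm=\frac{b\,p(b)\pm p(1/b)}{2(b\pm1)},\qquad\text{so that}\qquad p(b)=(1+1/b)\,q_++(1-1/b)\,q_- .
\]
Each numerator vanishes where its denominator does, so $q_+$ and $q_-$ are Laurent polynomials. They are invariant under $b\mapsto1/b$ and contain no power above $b^T$. Hence they are polynomials of degree at most $T$ in $y=(b+1/b)/2$.

For $b\in\mathcal B$ with $b>1$, both $|b\,p(b)|$ and $|p(1/b)|$ are at most $\sqrt b$. At every node, then,
\[
|q_\pm|\le\frac{\sqrt b}{b-1}=\frac1{\sqrt{2y-2}}\le\frac1{\sqrt h}.
\]
By Fact~\ref{fact:cheb}(b), $|q_\pm|\le\Lambda_T/\sqrt h$ on $[h,K]$.

If $1\le|b|\le4$, then $|y|\le3\le h$. The increasing affine map from $[h,K]$ onto $[-1,1]$ sends such a $y$ to within $4h/(K-h)\le4/T^2$ of $-1$. Fact~\ref{fact:cheb}(c) gives $|q_\pm|\le e^3\Lambda_T/\sqrt h$ there. Since $|1\pm1/b|\le2$, the lemma follows.
\end{proof}

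\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:topk}]
We may assume $T\ge1$. Let $K=\sqrt\kappa/2$ and $\lambda=\cosh\omega$. Take $h$ and $\mathcal B$ from Lemma~\ref{lem:parity}, which applies because $\kappa\ge Cm^4$.

\emph{The instance.} Both matrices are diagonal. For each degree-$T$ node $s$ of $[-1,1]$ and each $b\in\mathcal B$, there is a group of $N$ coordinates carrying the scalar pencil $(sb,b)$, where
\[
N=\Big\lfloor\frac{d-k}{2(T+1)^2}\Big\rfloor\ge\frac d{8m^2}\ge200m .
\]
There are also $k$ planted coordinates carrying $(\lambda,1)$, and any remaining coordinates carry $(0,1)$. This is a valid input, and the planted coordinates span its top eigenspace.

Apply Lemma~\ref{lem:sim}. Let $\G=[\g_1,\dots,\g_m]$, and let $\G_*\in\R^{k\times m}$ consist of its planted rows. By Fact~\ref{fact:gauss}(a), with probability at least $0.9$ we have $\norm{\G_*}\le5\sqrt m$, and the $N\times m$ submatrix of every group has least singular value at least $\sqrt N/2$. The matrix $\W$ is a correct output with probability at least $2/3$. Fix a run in which both events occur. The rest of the proof is deterministic.

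\emph{The form of the output.} Consider a coordinate that carries the scalar pencil $(a,b)$. There, gate $t$ acts as a number $z_t\in\{a,b,1/b\}$. Let $\Delta=\diag(z_t)$, and let $\bar\g$, $\bar\x$ and $\bar{\mat w}$ be the corresponding rows of $\G$, $[\x_1,\x_2,\dots]$ and $\W$. By Lemma~\ref{lem:sim}(b),
\[
\bar\x=\bar\g\mat R_1+\bar\x\Delta\mat L,\qquad\bar{\mat w}=\bar\g\mat R_2+\bar\x\Delta\mat R_3,
\]
where the four coefficient matrices are the same for every coordinate, and $\mat L$ is strictly upper triangular. Hence $\bar{\mat w}=\bar\g\,\Pm(a,b)$, with
\[
\Pm(a,b)=\mat R_2+\mat R_1(\I-\Delta\mat L)^{-1}\Delta\mat R_3 .
\]
Each entry of $\Pm$ is a combination of products of $z_t$ with distinct indices. So $\Pm(sb,b)$ has degree at most $T$ in $s$ and Laurent degree at most $T$ in $b$.

Let $D(a,b)=\det(\G_*\Pm(a,b))$. Since $\det(\I-\Delta\mat L)=1$, the Schur complement formula gives
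\[
D(a,b)=\det\begin{pmatrix}\I-\Delta\mat L&-\Delta\mat R_3\\ \G_*\mat R_1&\G_*\mat R_2\end{pmatrix}.
\]
Each $z_t$ appears in only one row, and that row is affine in it. Therefore
\begin{equation}\label{eq:degree}
D(a,b)\text{ is a combination of monomials }a^ib^j\text{ with }0\le i\le T_A\text{ and }j\ge-T_S .
\end{equation}
These degrees are not multiplied by $k$, which is the source of the factor $k$ in the theorem.

\emph{The size of the determinant.} Since $\W$ is a correct output, the rows of $\B^{1/2}\W$ outside the planted coordinates form a matrix of norm at most $\epsilon$. The planted rows form $\G_*\Pm(\lambda,1)$, whose singular values are then at least $\sqrt{1-\epsilon^2}\ge1/2$. Thus
\[
|D(\lambda,1)|\ge2^{-k},\qquad\text{and}\qquad\sqrt b\,\norm{\Pm(sb,b)}\le2\epsilon/\sqrt N\quad\text{for every group }(s,b).
\]
For complex unit vectors $\mat u$ and $\mat v$, apply Lemma~\ref{lem:parity} in the variable $b$ to $\mat u^*\Pm(sb,b)\mat v$, at each node $s$. Then apply Fact~\ref{fact:cheb}(b) in the variable $s$. This shows that $\norm{\Pm(sb,b)}\le C\Lambda_T^2\epsilon/\sqrt{Nh}$ for all $s\in[-1,1]$ and all complex $b$ with $1\le|b|\le4$. Now $\Lambda_T^2\le C\sqrt m$ and $\sqrt{Nh}\ge\kappa^{1/4}\sqrt d/(6m^2)$. So on the same range,
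\begin{equation}\label{eq:small}
|D(sb,b)|\le\big(\norm{\G_*}\,\norm{\Pm(sb,b)}\big)^k\le\eta^k,\qquad\eta=\frac{Cm^3\epsilon}{\kappa^{1/4}\sqrt d}.
\end{equation}

\emph{Counting products and solves.} By~\eqref{eq:degree}, $D(s,1)$ has degree at most $T_A$ in $s$. Fact~\ref{fact:cheb}(c) and~\eqref{eq:small} give $|D(\lambda,1)|\le e^{\omega T_A}\eta^k$.

For the solves, substitute $s=(\zeta+1/\zeta)/2$ and $b=e^\omega/\zeta$, so that $sb=e^\omega(1+\zeta^{-2})/2$. By~\eqref{eq:degree}, $\zeta^{-T_S}D(sb,b)$ is a polynomial in $1/\zeta$. By~\eqref{eq:small}, its modulus is at most $\eta^k$ on $|\zeta|=1$, and hence also at $\zeta=e^\omega$. At that point $(s,b)=(\lambda,1)$, so $|D(\lambda,1)|\le e^{\omega T_S}\eta^k$.

Comparing both bounds with $|D(\lambda,1)|\ge2^{-k}$ yields $\min\{T_A,T_S\}\ge\frac k\omega\log\frac1{2\eta}$.
\end{proof}

\subsection{Sum of the Eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
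Suppose that $1\le T\le c\min\{\sqrt d,\kappa^{1/10}\}$. Apply Lemma~\ref{lem:weights} with $\lambda=1$, $q=T$ and $K=\sqrt\kappa/2$. The weights have total size at most $CT^2/K$, and they vanish outside the $2(2T+1)$ blocks with $s_i\in\{0,1\}$.

Build $\mathcal P_0$ and $\mathcal P_1$ from those blocks alone, with $r=4n_0$, where $n_0=200T(2T+1)$. These pencils have dimension $8n_0\le d$, and their generalized eigenvalues are $0$ and $1$. Their traces are $n_0$ and $5n_0$, so an estimate within a factor of two tells them apart. But $rT\cdot CT^2/K\le CT^5/\sqrt\kappa\le1/5000$ for small $c$, and this contradicts Lemma~\ref{lem:tv}.

For the upper bound, let $\x=\B^{-1}\mat z$ with $\mat z\sim\mathcal N(0,\B)$. Then $\x^\top\A\x$ has mean $\sum_i\lambda_i$ and variance $2\sum_i\lambda_i^2\le2(\sum_i\lambda_i)^2$. By Chebyshev's inequality, the average of $24$ independent copies suffices.
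\end{proof}

\subsection{CCA Setting}

\begin{proof}[Proof of Theorem~\ref{thm:cca}]
The hard pencils in Theorems~\ref{thm:test}, \ref{thm:topk} and~\ref{thm:trace} all have $|\lambda_1|\le2$. Given such a pencil, set $\Sm_{xx}=\Sm_{yy}=\B$ and $\Sm_{xy}=\A/4$. The resulting $2d\times2d$ matrix is positive definite, so it is the joint covariance of some data set. The canonical correlations are the numbers $|\lambda_i|/4$, and the top-$k$ canonical subspace of $\X$ is the top-$k$ generalized eigenspace. Each covariance query is one query to $(\A,\B)$. The three lower bounds follow, the first by taking $\rho=1/2$.

For the upper bound, consider the pencil
\[
\A=4\begin{pmatrix}0&\Sm_{xy}\\\Sm_{xy}^\top&0\end{pmatrix},\qquad\B=\begin{pmatrix}\Sm_{xx}&0\\0&\Sm_{yy}\end{pmatrix}.
\]
Its $|\lambda_1|$ is four times the top canonical correlation. For independent Gaussian $\g,\g'\in\R^n$, the vector $(\X^\top\g,\Y^\top\g')/\sqrt n$ is a sample from $\mathcal N(0,\B)$. Now apply the last claim of Theorem~\ref{thm:test}.
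\end{proof}

\subsection{Shifted Linear Systems}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
Let $q=T$ and $K=\sqrt\kappa/2$. We may assume that $d\ge CT^3$ and $K\ge4T^2$, since otherwise the bound already holds. On every pencil $\mathcal P_\nu(T,K)$, a solve with $\mu\in\{s_0,\dots,s_{2T}\}$ is reported as singular. We may therefore assume that the algorithm never makes such a query.

Run the algorithm on a random rotation of $\mathcal P_0(T,K)$, and draw $\lambda$ uniformly from $[2,3]$, independently of the run. For every real $\mu$,
\[
\mathbb E_\lambda\log\Big(1+\frac4{|\lambda-\mu|}\Big)\le2\int_0^{1/2}\log(1+4/t)\,dt\le4 .
\]
So the quantity $R\ge1$ of Lemma~\ref{lem:weights} has $\mathbb E\log R\le8T$. By Markov's inequality and averaging, there is a fixed $\lambda\in[2,3]$ for which $R\le e^{80T}$ with probability at least $0.9$.

Let $\mathcal G$ consist of the sequences of at most $T$ gates whose shifts avoid the $s_i$ and satisfy $R\le e^{80T}$. This set is closed under prefixes and excludes the shift $\mu=\lambda$. Lemma~\ref{lem:weights} supplies weights of total size at most $e^{CT}/K$. By Lemma~\ref{lem:tv}, a correct algorithm has $K\le5000Te^{CT}$. Hence $T\ge c\log\kappa$.
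\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
\emph{Lower bound.} Assume that $T\le cd^{1/4}$. Put $L=10T$, $K=\kappa^{1/(4L)}$ and $\lambda=\cosh\omega$. We claim that
\begin{equation}\label{eq:ridge}
K\le CT^3e^{2T\omega}.
\end{equation}
This is clear if $K<4T^2$, so suppose that $K\ge4T^2$.

For $1\le l\le L$, let $\tau_l=K^{4l-2L-2}$. Take the direct sum of $L$ copies of $\mathcal P_0(T,K)$, multiplying both matrices of copy $l$ by $\tau_l$. Its dimension is $O(T^4)$, hence at most $d$. The spectrum of its second matrix lies in $[K^{-2L},K^{2L}]=[\kappa^{-1/2},\kappa^{1/2}]$, and it has $|\lambda_1|\le1$.

Run the algorithm on a random rotation of this pencil. The intervals $(\tau_lK^{-2},\tau_lK^2)$ are disjoint, and there are at most $T$ ridge shifts. So for some fixed $l$, the probability that a shift falls in interval $l$ is at most $T/L=0.1$. Form the second input by replacing $\mathcal P_0(T,K)$ with $\mathcal P_\lambda(T,K)$ in copy $l$.

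Divide both inputs by $\tau_l$. This multiplies each gate by a known scalar and replaces each shift $\sigma$ by $\sigma/\tau_l$. Lemma~\ref{lem:tv} now applies, with the other copies as the further summand, and with $\mathcal G$ the set of sequences of at most $T$ gates whose rescaled shifts avoid $(K^{-2},K^2)$. Lemma~\ref{lem:weights} supplies weights of total size at most $CT^2e^{2T\omega}/K$. For a correct algorithm this must exceed $1/(5000T)$, which proves~\eqref{eq:ridge}.

Since $CT^3\le d$, taking logarithms gives $\log\kappa\le40T(2T\omega+\log d)$. One of the two terms on the right is at least $\frac12\log\kappa$, and the lower bound follows.

\emph{Upper bound.} Let $p=\lceil\sqrt{\log(\kappa)/\omega}\,\rceil$. If $p>d$, read both matrices with $2d$ queries. Otherwise put $\sigma_j=\kappa^{(j-1/2)/p-1/2}$ for $1\le j\le p$, and start from $\sum_j\sqrt{\sigma_j}(\B+\sigma_j\I)^{-1}\g$ with $\g$ Gaussian. In Lemma~\ref{lem:upper} this corresponds to $\Phi=\phi(\B)$, where
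\[
\phi(b)=\sum_{j=1}^p\frac{\sqrt{b\sigma_j}}{b+\sigma_j}.
\]
Every term is at most $1/2$. Every $b\in[\kappa^{-1/2},\kappa^{1/2}]$ is within a factor $\kappa^{1/(2p)}$ of some $\sigma_j$, and that term is at least $\frac12\kappa^{-1/(4p)}$. So we may take $\chi=p\,\kappa^{1/(4p)}$. Since $p\le d$, the total number of queries is
\[
p+O\Big(\frac{\log\kappa}{p\,\omega}+\frac{\log d}{\omega}\Big)=O\big(\rho^{-1/4}\sqrt{\log\kappa}+\rho^{-1/2}\log d\big).\qedhere
\]
\end{proof}

\end{document}
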